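\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{Bayes-Optimal Weighting of Multi-View Data:\\ A Sharp Threshold at One Bit per View}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that several views are independent given a $k$ dimensional hidden state and that their means are full rank linear functions of it. Lu and Foster showed that unlabeled data from three views yield $k$ features that lose nothing for linear prediction. We ask when unlabeled data yield $k$ features that lose nothing against \emph{all} predictors, with the prior and the noise laws unknown. We find a sharp threshold. If $n$ views together carry at most $(1-\delta)n$ bits of R\'enyi information about the hidden state, then their distribution determines the Bayes-optimal features up to an error exponentially small in $n$, even when the latent model is not identifiable. At $n$ bits the error can be maximal. Hence for $K$ hidden states the critical number of views is $(1+o(1))\log_2K$, and for a regular $k$ dimensional state it is $\Theta(k)$. We also find the exact exponential rate far above the threshold, give a linear program that reaches the threshold in polynomial time for bounded alphabets, and obtain the minimax exponent in the sample size.
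\end{abstract}

\section{Introduction}
A document or a set of sensor readings can often be cut into views that share a low dimensional hidden state $H$. Unlabeled data can then be used to compress the views before any label is seen. For a $k$ dimensional state, canonical correlation analysis of two views gives $2k$ features that preserve the best linear predictor \cite{fkz}. Lu and Foster \cite{lf} showed that a third view reveals how the views should be weighted, and that $k$ features then suffice.

Outside Gaussian models, the best combination of the views is usually not linear, because the reliability of a view can depend on what it and the other views say. The ideal $k$ features are the coordinates of $\E[H\mid X^1,\dots,X^n]$. They give the Bayes predictor of every response whose mean is linear in $H$. Can they be learned without labels? The following variant of secret sharing shows that no fixed number of views is enough.

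\begin{example}\label{ex}
Fix $n\ge3$ and $\sigma\in\{\pm1\}$. Let $H$ be uniform on the $2^n$ vectors $h\in\{\pm1\}^{n+1}$ with $\prod_jh_j=\sigma$. View $i$ displays one coordinate, $X^i=H_{J_i}e_{J_i}$. The indices are independent, and $J_i$ equals $i$ with probability $1-\theta$ and is otherwise uniform. Then $\E[X^i\mid H]$ is an invertible linear function of $H$, so the assumptions of \cite{lf} hold with $k=n+1$.

Any $n$ coordinates of $H$ are independent fair signs, so the law of the views does not depend on $\sigma$. Yet with probability at least $(1-\theta)^n$ all $J_i=i$, and then $\E[H_{n+1}\mid X]=\sigma H_1\cdots H_n$. For small $\theta$, the two models have the same unlabeled data and nearly opposite Bayes rules.
\end{example}

Earlier work avoids this difficulty in two ways. The first is to identify the whole latent model. Three views suffice under additive noise \cite{kot}, linearly independent emission laws \cite{amr,ahk}, or injective conditional operators \cite{hs}, each with further regularity conditions. For $K$ states, $2\lceil\log_2K\rceil+1$ binary views identify \emph{generic} parameters \cite{amr}, but this gives no guarantee that is uniform over models. In the worst case $2K-1$ views are needed, even if they are identically distributed \cite{rss,vs}. Low order moments determine mixtures of subcubes, but not general mixtures of products \cite{cm}.

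The second way is to hold out a view and predict it from the others \cite{br,aurora,tkh}. This needs no identifiability, but it gives the Bayes rule of the remaining views. The closest work is that of Ignatiadis et al.\ \cite{aurora}, who average the leave-one-out rules. Their gap to the full Bayes rule is polynomial in $1/n$, even in the normal model. For $K$ states, the chain rule for information, used as in \cite{sklv}, guarantees mean absolute error $\varepsilon$ with order $(\log K)/\varepsilon^2$ views.

We show that the quantity to control is the information that the views carry about $H$. Example \ref{ex} uses at most one bit per view. At any smaller rate, \emph{all} models that explain the unlabeled data have nearly the same Bayes rule. In particular
\[
(1+\delta)\log_2K+O_\delta(\log(1/\varepsilon))
\]
views suffice for every model with $K$ states, while $\log_2K$ views do not. No separation, genericity, or lower bound on the state probabilities or the noise is assumed.

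Section 2 sets up the model. Section 3 proves the threshold, the exact rate, and a stability bound. Section 4 gives the algorithm and the finite sample results. Section 5 is a summary.

\section{Preliminary}
\subsection{Model Set Up}
The hidden state $H$ has an arbitrary law $\pi$. View $X^i$ has a jointly measurable conditional density $p_i(x_i|h)$ with respect to a $\sigma$-finite measure, written $dx_i$. We write $X=(X^1,\dots,X^n)$, and $Y$ denotes a response.

\begin{assumption}
(Conditional Independence) Given $H$, the variables $Y,X^1,\dots,X^n$ are independent.
\end{assumption}

\begin{assumption}
(Readouts) There are a function $\mu(H)\in[-1,1]^k$ and integrable functions $g_i(X^i)$, called readouts, with $\E[g_i(X^i)\mid H]=\mu(H)$ for all $i$. The mean $\E[Y\mid H]$ is linear in $\mu(H)$.
\end{assumption}

Put $p(x|h)=\prod_ip_i(x_i|h)$ and $p(x)=\int p(x|h)\pi(dh)$. Our target is
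\[
m(x)=\E[\mu(H)\mid X=x],
\]
which we set to $0$ where $p(x)=0$. If $\E[Y\mid H]=\beta^T\mu(H)$, then $\E[Y\mid X]=\beta^Tm(X)$. So linear regression on the $k$ features $m(X)$ is Bayes optimal. Our bounds apply to each coordinate, and from Section 3 on we take $\mu$ to be scalar.

\subsection{Readouts from Three Views}
In the setting of \cite{lf}, the readouts come from unlabeled data by the usual three-view moment identity.

\begin{lemma}\label{readout}
Let $n\ge3$, $\E HH^T=I_k$, and $\E[X^i\mid H]=M_iH$ with each $M_i$ of rank $k$. Then the cross moments $\Sigma_{ij}=\E X^i{X^j}^T$ determine readouts for an invertible linear image $\mu(H)$ of $H$.
\end{lemma}
\begin{proof}
We have $\Sigma_{ij}=M_iM_j^T$ for $i\ne j$. Let the rows of $A$ be a basis of the column space of $\Sigma_{12}$. Then $AM_1$ is invertible. Put $\mu(H)=AM_1H$ and $g_1(x)=Ax$. For $i\neq1$, choose $j\notin\{1,i\}$ and put $g_i(x)=A\Sigma_{1j}\Sigma_{ij}^+x$. Full rank gives $\Sigma_{1j}\Sigma_{ij}^+M_i=M_1$.
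\end{proof}

If $\|H\|$ has a known bound, we can rescale $A$ so that $\mu\in[-1,1]^k$, since $(AM_1)(AM_1)^T=\E g_1g_2^T$ is observable.

\subsection{The Information in the Views}
Fix $\alpha\in(1,\infty]$ and let $\lambda=1-1/\alpha$. Norms of functions of $h$ are taken with respect to $\pi$. We use Sibson's form \cite{sib} of the R\'enyi information,
\[
I_\alpha=\frac1\lambda\log_2\int\|p(x|\cdot)\|_\alpha\,dx .
\]
The following facts are standard.

\begin{lemma}\label{info}
(a) Dropping views, or passing $X$ through a Markov kernel, does not increase $I_\alpha$.
(b) A model with at most $K$ states has $I_\alpha\le\log_2K$.
(c) If two models have $I_\alpha\le I$, then their equal mixture, on the disjoint union of their state spaces, has $I_\alpha\le I+1$.
\end{lemma}
\begin{proof}
Part (a) is Minkowski's integral inequality. For (b), use $\|p(x|\cdot)\|_\alpha\le\sum_h\pi_h^{1/\alpha}p(x|h)$ and $\sum_h\pi_h^{1/\alpha}\le K^\lambda$, summing over states of positive mass. For (c), use $((a^\alpha+b^\alpha)/2)^{1/\alpha}\le2^{-1/\alpha}(a+b)$.
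\end{proof}

\section{Bayes-Optimal Weighting below One Bit per View}
We compare the true model with a second model, marked by primes, which also satisfies Assumptions 1 and 2. One may think of it as a model fitted to unlabeled data. The observable discrepancy between the two is
\[
\eta=\|p-p'\|_1+\max_i\|g_ip-g_i'p'\|_1 .
\]
Thus $\eta=0$ if they have the same law of $X$ and the same readouts. If they share readouts bounded by $G$, then $\eta\le(1+G)\|p-p'\|_1$. We bound $\E|m-m'|$, where $X$ has density $p$. The excess square loss of $m'$ is $\E(m-m')^2\le2\E|m-m'|$.

\begin{theorem}[Threshold]\label{main}
For every $\alpha\in(1,\infty]$ and $\delta\in(0,1)$ there is $c>0$ with the following property. If both models have $I_\alpha\le I$, then for every integer $1\le\ell\le n$,
\[
\E|m-m'|\le4\cdot2^{-c((1-\delta)\ell-I)}+2^{\delta\ell}\eta .
\]
\end{theorem}

Let $\Delta(n,K)$ be the supremum of $\E|m-m'|$ over pairs of models with at most $K$ states and $\eta=0$. Trivially $\Delta\le2$. Example \ref{ex} with $\theta\to0$, and Theorem \ref{main} with $\ell=n$ and $\delta/4$ in place of $\delta$, give for $n\ge3$
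\begin{equation}\label{transition}
\begin{aligned}
\Delta(n,K)&=2&&\text{if }n\le\log_2K,\\
\Delta(n,K)&\le4\cdot2^{-c(\delta)n}&&\text{if }n\ge(1+\delta)\log_2K .
\end{aligned}
\end{equation}
Far above the threshold, each view halves the ambiguity.

\begin{theorem}[Exact rate]\label{rate}
There is an absolute constant $C$ such that
\[
\Delta(n,K)\le2^{-n}\exp\big(C\sqrt{n\log(2K)}\big).
\]
If $K\ge n+1$, then $\Delta(n,K)\ge2^{1-n}$. Hence $\Delta(n,K)=2^{-n+o(n)}$ whenever $n+1\le K\le e^{o(n)}$.
\end{theorem}

With more views, the Bayes rule is also a Lipschitz function of the unlabeled distribution, up to a negligible term.

\begin{theorem}[Stability]\label{stable}
For every $\alpha\in(1,\infty]$ there is $C$ with the following property. If both models have $I_\alpha\le D$, where $D\ge1$ and $n\ge CD$, then
\[
\E|m-m'|\le Ce^{CD^2/n}\,\eta+2^{-D}.
\]
\end{theorem}

\subsection{Reduction to Signed Mixtures}
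Unlabeled data do not show the function $mp$, but they show each of its marginals on $n-1$ views. For an integrable $\nu(x)$, write $\nu_{-i}=\int\nu\,dx_i$ and $e(\nu)=\max_i\|\nu_{-i}\|_1$.

\begin{lemma}\label{reduce}
Suppose both models have $I_\alpha\le I$, and let $\nu=(mp-m'p')/2$. Then
\begin{equation}\label{signed}
\nu(x)=\int\phi(h)\prod_ip_i(x_i|h)\,\pi(dh)
\end{equation}
for some $|\phi|\le1$ and some model with $I_\alpha\le I+1$. Moreover,
\[
\E|m-m'|\le2\|\nu\|_1+\|p-p'\|_1,\qquad 2e(\nu)+\|p-p'\|_1\le\eta .
\]
\end{lemma}
\begin{proof}
Take the equal mixture of the models, with $\phi=\mu$ on the first state space and $\phi=-\mu'$ on the second. The first inequality follows from $(m-m')p=2\nu+m'(p'-p)$. The second follows from
\[
\int m(x)p(x)\,dx_i=\int\mu(h)\prod_{j\ne i}p_j(x_j|h)\,\pi(dh)=\int g_i(x_i)p(x)\,dx_i,
\]
which holds in each of the two models.
\end{proof}

It remains to show that a signed mixture with small marginals is small. If $\nu_{-i}=0$, we may subtract from $p_i(x_i|h)$ any function that does not depend on $h$, and $\nu$ is unchanged. We do this one view at a time, choosing each subtraction in light of the preceding views. Progress is measured by $\|Z\|_s=(\E|Z|^s)^{1/s}$ with $s<1$.

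\begin{lemma}\label{peel}
Let $0<s<1$ and let $Q\subset[0,b]$ be countable. Suppose that every random variable $Z\ge0$ with mean one satisfies $\|Z-q\|_s\le\gamma$ for some $q\in Q$. Then for every model and every $\ell\le n$ there is a function $W(h,x_1,\dots,x_\ell)$ such that
\begin{align}
\int\|W(\cdot,x)\|_s\,dx&\le\gamma^\ell,\label{small}\\
\int\|W(\cdot,x)\|_\alpha\,dx&\le(1+b)^\ell\,2^{\lambda I_\alpha},\label{large}
\end{align}
and every $\nu$ of the form \eqref{signed} with bounded $\phi$ satisfies
\begin{equation}\label{remain}
\|\nu\|_1\le\int\|\phi W(\cdot,x)\|_1\,dx+(1+b)^\ell e(\nu).
\end{equation}
The integrals are over the first $\ell$ views.
\end{lemma}
\begin{proof}
We construct $W_0=1$ and
\[
W_t=W_{t-1}\cdot\big(p_t(x_t|h)-q_t(x_1,\dots,x_t)\big),
\]
and take $W=W_\ell$. Given $x_1,\dots,x_{t-1}$, let $\omega$ be the probability measure proportional to $|W_{t-1}|^s\pi$. Let $r(x_t)=\int p_t(x_t|h)\omega(dh)$, which is a probability density in $x_t$. Under $\omega$, the variable $Z=p_t(x_t|h)/r(x_t)$ has mean one. Take the first $q$, in a fixed enumeration of $Q$, with $\|Z-q\|_{L^s(\omega)}\le\gamma$, and put $q_t=q\,r(x_t)$. This choice is measurable. Put $q_t=0$ wherever $r$ or $\|W_{t-1}\|_s$ is zero or infinite.

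Then $q_t\ge0$, $\int q_t\,dx_t\le b$, and almost everywhere
\[
\|W_t\|_s\le\gamma\,r(x_t)\|W_{t-1}\|_s .
\]
Integrating and using induction proves \eqref{small}.

Define operators $D_t^\pm f=f\pm q_t\int f\,dx_t$. Both have norm at most $1+b$ on $L^1$, and $D_t^+$ is positive. Since $q_j$ does not involve $x_t$ when $j<t$,
\[
D_\ell^\pm\cdots D_1^\pm\prod_{t\le\ell}p_t(x_t|h)=\prod_{t\le\ell}\big(p_t(x_t|h)\pm q_t\big).
\]
The product with plus signs dominates $|W|$. Minkowski's inequality therefore gives
\[
\|W(\cdot,x)\|_\alpha\le D_\ell^+\cdots D_1^+\Big\|\prod_{t\le\ell}p_t(x_t|\cdot)\Big\|_\alpha .
\]
Integrating and using Lemma \ref{info}(a) proves \eqref{large}.

Finally let $\nu^t=D_t^-\cdots D_1^-\nu$. Integration over $x_t$ commutes with $D_j^-$ for $j<t$, so
\[
\nu^{t-1}-\nu^t=q_t\,D_{t-1}^-\cdots D_1^-\nu_{-t}.
\]
This has norm at most $b(1+b)^{t-1}e(\nu)$. Summing gives $\|\nu-\nu^\ell\|_1\le(1+b)^\ell e(\nu)$. Since $\nu^\ell=\int\phi W\prod_{t>\ell}p_t\,d\pi$, we obtain \eqref{remain}.
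\end{proof}

\subsection{The Threshold}
The value of one bit comes from a dichotomy. If clearly more than half of the states find the observed symbol plausible, then subtracting a small constant removes mass. Otherwise the symbol nearly rules out half of the states.

\begin{lemma}\label{bit}
Let $0<b\le1/2$, $u=2b^2$, $s=1/(1+u)$ and $\tau=(\sqrt b+\sqrt{1/2+b})^2$. Every $Z\ge0$ with mean one satisfies
\[
\min\{\|Z\|_s,\|Z-b\|_s\}\le\tau^u .
\]
\end{lemma}
\begin{proof}
Suppose $\Pp(Z\ge b)\ge1/2+b$. The difference $|Z-b|-Z$ equals $-b$ when $Z\ge b$ and is at most $b$ otherwise. Hence
\[
\|Z-b\|_s\le\E|Z-b|\le1-2b^2\le2^{-u}\le\tau^u .
\]
In the other case, Cauchy--Schwarz gives $\E\sqrt Z\le\sqrt b+\sqrt{\Pp(Z\ge b)}\le\sqrt\tau$. By H\"older's inequality,
\[
\E Z^s\le(\E\sqrt Z)^{2(1-s)}(\E Z)^{2s-1}\le\tau^{1-s}.
\]
Since $(1-s)/s=u$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
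Choose $b$ so small that $\tau\le2^{-(1-\delta/2)}$ and $1+b\le2^{\lambda\delta/2}$. Apply Lemma \ref{peel} to the model of Lemma \ref{reduce}, with $Q=\{0,b\}$ and $\gamma=\tau^u$.

Put $a=\lambda/(\lambda+u)$ and $c=au=(1-a)\lambda\le1$. Then $a/s+(1-a)/\alpha=1$, so $\|W\|_1\le\|W\|_s^a\|W\|_\alpha^{1-a}$ for each $x$. H\"older's inequality in $x$, with \eqref{small} and \eqref{large}, gives
\[
\int\|W\|_1\,dx\le\tau^{au\ell}\big((1+b)^\ell2^{\lambda(I+1)}\big)^{1-a}\le2^{-c((1-\delta)\ell-I-1)} .
\]
By \eqref{remain}, $\|\nu\|_1\le2\cdot2^{-c((1-\delta)\ell-I)}+2^{\delta\ell}e(\nu)$. Lemma \ref{reduce} completes the proof.
\end{proof}

The theorem applies to continuous states with arbitrary priors. Call a model \emph{$L$-regular} if its states lie in the unit ball of some norm on $\R^k$ and, for each view, each state $h$ and each $r>0$, the densities $p_i(\cdot|h')$ with $\|h'-h\|\le r$ have a common upper bound of integral at most $e^{Lr}$. This holds, for instance, if $\log p_i(x|h)$ is $L$-Lipschitz in $h$.

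\begin{corollary}\label{cont}
There is an absolute $c>0$ such that $\eta=0$ implies $\E|m-m'|\le4\cdot2^{-cn}$ in each of the following cases.
\begin{enumerate}
\item Both models are $L$-regular and $n\ge2k\log_2(1+8L)$.
\item Both are topic models with $k$ topics, and $n\ge4k$. That is, $H$ is a random probability vector, and each view is emitted from its own topic drawn from $H$.
\end{enumerate}
\end{corollary}
\begin{proof}
In the first case, cover the states by at most $(1+8L)^k$ balls of radius $1/(4L)$ centered at states. Then $2^{I_\infty}\le(1+8L)^ke^{n/4}\le2^{0.87n}$.

In the second case, Lemma \ref{info}(a) lets us replace the views by their topics. Each vector of topic counts contributes at most one to $2^{I_\infty}$. Hence $2^{I_\infty}\le\binom{n+k}{k}\le5^k(5/4)^n\le2^{0.91n}$.

Now use Theorem \ref{main} with $\delta=0.04$ and $\ell=n$.
\end{proof}

Example \ref{ex} is $1$-regular for the maximum norm and has $k-1$ views. So for fixed $L\ge1$, order $k$ views are both necessary and sufficient. For linear prediction, three suffice.

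\subsection{The Exact Rate}
We now take $s$ close to $0$. The right subtraction is drawn from the Marchenko--Pastur law, the classical equilibrium measure of the half line in a linear field \cite{st}.

\begin{lemma}\label{mp}
There is an absolute $C$ such that, for $0<s\le1/2$, every $Z\ge0$ with mean one satisfies $\|Z-q\|_s\le\frac12e^{Cs}$ for some rational $q\in[0,2]$.
\end{lemma}
\begin{proof}
Let $q=1+\cos\theta$, where $\theta$ has density $1-\cos\theta$ with respect to the uniform law on the circle. Write $z\ge0$ as $z=1+(\zeta+\zeta^{-1})/2$, with $|\zeta|=1$ if $z\le2$, and $\zeta=e^{-v}$, $v>0$, otherwise. Then
\[
z-q=\frac{(1-\zeta e^{i\theta})(1-\zeta e^{-i\theta})}{2\zeta},\qquad
\log|z-q|=-\log(2|\zeta|)-2\sum_{j\ge1}\frac{\operatorname{Re}\zeta^j}{j}\cos j\theta,
\]
with convergence in $L^2$. Averaging gives
\[
\E_q\log|z-q|=-\log(2|\zeta|)+\operatorname{Re}\zeta\le z-1-\log2 .
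\]
This is an equality for $z\le2$. For $z>2$ it is the inequality $v\le\sinh v$.

Apply $e^{st}\le1+st+\frac12s^2t^2\max(1,e^{t/2})$ with $t=\log|z-q|$. The density of $q$ belongs to $L^{3/2}[0,2]$, so the average of the last term is at most $C_1s^2(1+z)$. Therefore
\[
\E_q\E|Z-q|^s\le1-s\log2+2C_1s^2\le2^{-s}e^{2C_1s^2}.
\]
Some $q$ does at least as well as the average. By continuity we can take it rational after increasing the constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
Here $e(\nu)=0$ and $2\nu=\sum_hw_hp(\cdot|h)$, with at most $2K$ terms and $|w_h|\le1$. Apply Lemmas \ref{peel} and \ref{mp} with the \emph{uniform} prior on these states. We get
\[
2\|\nu\|_1\le\int\sum_h|W|\,dx\le\int\Big(\sum_h|W|^s\Big)^{1/s}dx\le(2K)^{1/s}2^{-n}e^{Csn}.
\]
Take $s=\sqrt{\log(2K)/n}$ if this is at most $1/2$. Otherwise the stated bound follows from $\Delta\le2$.

The lower bound uses standard moment matching. Let the views be signs with conditional mean $H$, and let $g_i(x)=x$. For $\sigma=\pm1$, let $H=\cos\theta$, with $\theta$ uniform on the $n+1$ solutions of $\cos((n+1)\theta)=\sigma$ on the circle. The Chebyshev polynomials satisfy $\E T_j(H)=0$ for $1\le j\le n$, and $\E T_{n+1}(H)=\sigma$. So the two priors agree on moments up to order $n$, and their next moments differ by $2^{1-n}$. Since $p(x|h)=2^{-n}\prod_i(1+hx_i)$, we have $p=p'$ and $|mp-m'p|=2^{-n}2^{1-n}$ at each of the $2^n$ outcomes.
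\end{proof}

\subsection{Stability}
We erase a few views at random, fill them in from a posterior sample, and extrapolate to the case of no erasure. Chebyshev extrapolation of this kind is familiar from approximate inclusion--exclusion \cite{ln}. We use the classical fact that a real polynomial of degree at most $J$, bounded by $1$ on $[-1,1]$, is at most $T_J(y)\le(y+\sqrt{y^2-1})^J$ in absolute value at $y\ge1$. After rescaling, every such polynomial $f$, bounded or not, satisfies
\begin{equation}\label{cheb}
|f(1)|\le\Big(\frac{1+t}{1-t}\Big)^J\max_{[0,1-t^2]}|f|\le e^{3Jt}\max_{[0,1-t^2]}|f|\qquad(0<t\le1/2).
\end{equation}

\begin{lemma}\label{complex}
Let $v,w$ be probability densities and $\rho=\int\sqrt{vw}$. For complex $|z|\le2$,
\[
\int|w+z(v-w)|\le1+144(1-\rho).
\]
\end{lemma}
\begin{proof}
Put $a=w+z(v-w)$. If $|v-w|\le w/4$ and $w>0$, then $\operatorname{Re}a\ge w/2$ and
\[
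|a|-\operatorname{Re}a\le\frac{(\operatorname{Im}a)^2}{2\operatorname{Re}a}\le\frac{4(v-w)^2}{w}\le18(\sqrt v-\sqrt w)^2 .
\]
Otherwise $(\sqrt v+\sqrt w)^2\le18|v-w|$, and so $|a|-\operatorname{Re}a\le4|v-w|\le72(\sqrt v-\sqrt w)^2$. Integrate, using $\int\operatorname{Re}a=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stable}]
Work in the model of Lemma \ref{reduce}, which has $I_\alpha\le D+1$. Put
\[
\beta=\tfrac1{145},\qquad\varepsilon=2^{-2D-10},\qquad\Lambda=2^{D+1}\varepsilon^{-1/\lambda},\qquad J=\lceil\log_2(\Lambda/\varepsilon)\rceil=O_\alpha(D).
\]
Let $B$ contain each view independently with probability $\beta$, and let $A$ be its complement. Write $p_A$ for densities of the views in $A$. Define a polynomial in $z$ with values in $L^1$ by
\begin{multline*}
F^0(z)(x)=\E_B\iint\phi(h)\,\frac{p_A(x_A|h)\,p_A(x_A|h')}{p_A(x_A)}\\
\times\prod_{i\in B}\big(z\,p_i(x_i|h)+(1-z)\,p_i(x_i|h')\big)\,\pi(dh)\pi(dh'),
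\end{multline*}
where the ratio is zero if $p_A(x_A)=0$. Then $F^0(1)=\nu$.

\emph{Real arguments.} Let $z\in[0,1]$. Expand the product according to the set $E\subset B$ of factors that use $h'$. Apart from its weight $(1-z)^{|E|}z^{|B\setminus E|}$, the term for $E$ is $\int\nu\,dx_E$ times a probability density in $x_E$. Its norm is at most $e(\nu)$ unless $E$ is empty. The empty set has expected weight $(1-\beta(1-z))^n$. Hence
\begin{equation}\label{realz}
\|F^0(z)\|_1\le e(\nu)+e^{-\beta n(1-z)}\|\nu\|_1 .
\end{equation}

\emph{Truncation.} Call $h$ bad for $x_A$ if $p_A(x_A|h)>\Lambda p_A(x_A)$. For each $x_A$, the bad states have prior mass at most $1/\Lambda$. By H\"older's inequality and Lemma \ref{info}(a),
\[
\Pp(H\text{ is bad for }X_A)\le\Lambda^{-\lambda}2^{\lambda(D+1)}=\varepsilon .
\]
Define $F$ like $F^0$, but integrate only over pairs in which neither $h$ nor $h'$ is bad. Then $\|F(z)-F^0(z)\|_1\le2\varepsilon$ on $[0,1]$.

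\emph{Complex arguments.} On the retained pairs, the ratio in the integrand is at most $\Lambda\sqrt{p_A(x_A|h)p_A(x_A|h')}$. Let $\rho_i=\int\sqrt{p_i(x_i|h)p_i(x_i|h')}\,dx_i$. For $|z|\le2$, Lemma \ref{complex} gives
\[
\|F(z)\|_1\le\Lambda\iint\prod_{i=1}^n\Big((1-\beta)\rho_i+\beta\big(1+144(1-\rho_i)\big)\Big)\,\pi(dh)\pi(dh')=\Lambda,
\]
because every factor equals one.

\emph{Extrapolation.} Let $f$ be the part of degree at most $J$ of the real polynomial $\int\operatorname{sign}(\nu)F(z)\,dx$. By Cauchy's estimate, the omitted part is at most $\Lambda2^{-J}\le\varepsilon$ on $[0,1]$. Thus $f(1)\ge\|\nu\|_1-3\varepsilon$, and \eqref{realz} gives
\[
\max_{[0,1-t^2]}|f|\le e(\nu)+e^{-\beta nt^2}\|\nu\|_1+3\varepsilon .
\]
Take $t=3J/(\beta n)+(\beta n)^{-1/2}$ and $\Gamma=e^{3Jt}$. Then $\Gamma e^{-\beta nt^2}\le e^{-1}$ and $\Gamma\le2e^{18J^2/(\beta n)}$. If $n\ge CD$ with $C$ large, we also have $t\le1/2$ and $\Gamma\le2^{D+1}$. Now \eqref{cheb} yields
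\[
\|\nu\|_1\le2\Gamma e(\nu)+12\Gamma\varepsilon\le2\Gamma e(\nu)+2^{-D-1}.
\]
Lemma \ref{reduce} completes the proof.
\end{proof}

\begin{remark}
At the population level, the information in the true model need not be known. Among all models with the observed law and readouts, choose one whose $I_\alpha$ is within one bit of the infimum. Theorem \ref{main} applies to it and to the true model. The order $\alpha>1$ matters: running Example \ref{ex} with probability $1/2$, and otherwise showing blanks, leaves a constant gap with Shannon information at most $n/2+1$.
\end{remark}

\begin{remark}
The failure in Example \ref{ex} is not just a sign that a few labels could fix. Append $t$ fair signs to $H$, show them in every view, and let $\sigma$ be any of their $2^t$ parities. All these models have the same law of $X$. Conditionally on $J_i=i$ for all $i$, their Bayes rules for $H_{n+1}$ are orthonormal. By Bessel's inequality, linear regression on any $r$ fixed features has excess square loss at least $(1-\theta)^n(1-r2^{-t})$ in one of them. For $r=k=n+1+t$, it suffices to take $t=O(\log n)$.
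\end{remark}

\section{Learning from Finite Data}
In this section each view takes $d$ values, the true model has at most $K$ states, and the readouts are known and bounded by $G\ge1$. We observe $N$ unlabeled samples. The symbol $\E_X$ averages over a fresh $X$ only.

\subsection{A Linear Program}
Fitting $K$ states is a nonconvex problem. Theorem \ref{main}, however, only needs the fitted model to have small information, and one linear constraint can enforce this.

Fix rational $\delta\in(0,1/2)$ and $\varepsilon\in(0,1)$, and put
\[
r=\frac{\delta}{3d},\qquad\xi=\frac{\varepsilon\,(r/2)^n}{8(1+G)} .
\]
Let $T$ be the kernel that replaces each symbol independently by a uniform one with probability $dr/(1+dr)$. It sends a product law $\prod_iv_i$ to $\prod_i(v_i+r)/(1+dr)$.

Let $\mathcal P_i(\mu)$ be the polytope of laws on view $i$ under which $g_i$ has mean $\mu$. Cut it by the cubes of the lattice $r\mathbb Z^d$, and let $V_i(\mu)$ be the set of vertices of the pieces. The size of $V_i(\mu)$ is bounded in terms of $d$ and $\delta$. Let $\mathcal J$ be the interval of $\mu\in[-1,1]$ for which all $\mathcal P_i(\mu)$ are nonempty.

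\begin{table}[h]
\centering
\begin{tabular}{|l|p{0.8\textwidth}|}
\hline
&\textbf{Algorithm: Bayes-Optimal Weighting of $n$ Views}\\
\hline
Step 1&Compute the empirical law $\hat p$ of $X$, and $R=T\hat p$.\\
\hline
Step 2&Divide $\mathcal J$ into $\lceil2n/\xi\rceil$ equal parts. For each grid point $\mu$ and each choice of $v_i\in V_i(\mu)$, form a state $a$ with $\mu_a=\mu$ and $P_a=\prod_iv_i$.\\
\hline
Step 3&Find a probability vector $w$ with $\|\sum_aw_aP_a-\hat p\|_1\le3\xi$ and $\sum_aw_a\sum_xP_a(x)^2/R(x)\le2K(1+dr)^{2n}$.\\
\hline
Step 4&Return $\hat m(x)=\sum_aw_a\mu_aP_a(x)\big/\sum_aw_aP_a(x)$, with $0/0=0$.\\
\hline
\end{tabular}
\caption{Learning the Bayes-optimal feature from unlabeled data}
\end{table}

\begin{theorem}\label{lp}
Fix $d$ and $\delta$, and suppose $(1-2\delta)n\ge\log_2K+C_\delta\log(2/\varepsilon)$. With $N=\lceil100d^n/\xi^2\rceil$ samples, the algorithm achieves $\E_X|\hat m-m|\le\varepsilon$ with probability at least $0.9$. For rational readouts, its running time is polynomial in $2^n$, $G$, $1/\varepsilon$ and their bit length. In particular, it is polynomial in $K$ and $1/\varepsilon$ when $n=O(\log(K/\varepsilon))$.
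\end{theorem}
\begin{proof}
The linear program has size polynomial in the stated quantities. Since $\E\|\hat p-p\|_1\le\sqrt{d^n/N}$, we have $\|\hat p-p\|_1\le\xi$ with probability at least $0.9$. Assume this event.

We first show that the program is feasible. For each true state $h$, move $\mu(h)$ toward the farther endpoint $\mu^*$ of $\mathcal J$ until it meets the grid. This takes a fraction at most $\xi/n$ of the distance. Move each $p_i(\cdot|h)$ by the same fraction toward an element of $\mathcal P_i(\mu^*)$. We obtain a $K$-state model with components $\tilde P_h$ and law $\tilde p$, where $\|\tilde p-p\|_1\le2\xi$.

Write each factor of $\tilde P_h$ as a convex combination of the vertices of its piece, and expand the product. This gives $w$ with $\sum_aw_aP_a=\tilde p$, so the first constraint holds. Each $P_a$ arising from $h$ satisfies $P_a\le(1+dr)^nT\tilde P_h$. Also $R\ge(r/2)^n\ge3\xi$ pointwise, so $T\tilde p\le2R$. Using $\pi_hT\tilde P_h\le T\tilde p$, we get
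\[
\sum_aw_a\sum_x\frac{P_a^2}{R}\le2(1+dr)^{2n}\sum_h\sum_x\frac{\pi_h(T\tilde P_h)^2}{T\tilde p}\le2K(1+dr)^{2n}.
\]

Now take any feasible $w$. It defines a model with the given readouts and with $\eta\le4(1+G)\xi$. By Cauchy--Schwarz, its information satisfies
\[
2^{I_2}=\Big(\sum_x\Big(\sum_aw_aP_a^2\Big)^{1/2}\Big)^2\le\sum_aw_a\sum_x\frac{P_a^2}{R}\le2K\,2^{\delta n}.
\]
Theorem \ref{main}, with $\alpha=2$ and $\ell=n$, bounds the error by
\[
4\cdot2^{-c((1-2\delta)n-\log_2K-1)}+4(1+G)2^{\delta n}\xi .
\]
Each term is at most $\varepsilon/2$.
\end{proof}

\subsection{The Rate in the Sample Size}
If computation is not restricted, far fewer samples suffice. We use the minimum distance estimator of Yatracos \cite{yat}, as in \cite[Chapters 6--7]{dl}. From any finite set $\mathcal F$ of densities, it selects $p'$ with
\[
\E\|p'-p\|_1\le3\min_{f\in\mathcal F}\|f-p\|_1+C\sqrt{\log(2|\mathcal F|)/N}.
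\]

\begin{theorem}\label{sample}
There is an absolute $C$ such that, if $n\ge C\log^2(2KN)$, some estimator satisfies
\[
\E\,\E_X|\hat m-m|\le CG\sqrt{\frac{Knd\log(KndN)}{N}}
\]
for every true model. Its excess square loss is at most twice this bound. Conversely, for $n\ge2$, $K=n+1$, $d=4$ and $G=n$, there are readouts for which every estimator has
\[
\E\,\E_X(\hat m-m)^2\ge\frac1{80\sqrt{nN}}
\]
in some model. The same lower bound holds for absolute error.
\end{theorem}
\begin{proof}
A model is described by $K+Knd$ probabilities. Divide their range into cubes of side $1/((K+nd)N)$, and choose one admissible model from each cube that contains one. Their laws form a set $\mathcal F$ with $\log|\mathcal F|=O(Knd\log(KndN))$, and some member is within $1/N$ of $p$. Select a member by minimum distance and return the Bayes rule of its model. Apply Theorem \ref{stable} with $\alpha=\infty$ and $D=\log_2(2KN)$, and take expectations.

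For the lower bound, let $\varepsilon=1/(5\sqrt{nN})$ and $\sigma=\pm1$. State $0$ has probability $\varepsilon$ and $\mu=\sigma$. The states $1,\dots,n$ share the remaining probability equally and have $\mu=0$. With probability $1-1/n$, view $i$ shows a flag saying whether $H=i$. Otherwise it shows a random sign with mean $\mu(H)$. The readout is $n$ times the sign, and is zero on flags.

The outcome in which all $n$ views show the flag ``no'' has probability at least $\varepsilon/4$, and there $m=\sigma$. The two laws of $X$ differ only when a nonempty set $E$ of views shows signs and all other views show ``no''. Given $E$, each such outcome has probability at least $2^{-|E|}/(2n)$, and the laws differ by $\varepsilon$ at exactly two of them. Their $\chi^2$ divergence is therefore at most
\[
4n\varepsilon^2\,\E2^{|E|}=4n\varepsilon^2(1+1/n)^n\le11n\varepsilon^2 .
\]
The Kullback--Leibler divergence for $N$ samples is then below $1/2$, so the total variation distance is at most $1/2$. Hence, for one value of $\sigma$, the estimator errs by at least $1$ at the outcome above with probability at least $1/4$. Its expected loss is at least $\varepsilon/16$.
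\end{proof}

For $n$ of order $\log^2N$, the bounds agree up to logarithmic factors. So in this class the minimax rate without labels is $N^{-1/2}$, even for square loss.

\section{Summary}
Three views determine the best linear weighting. The Bayes-optimal weighting is determined, up to an exponentially small error, once the views carry less than one bit each about the hidden state, and the constant one cannot be increased. For $K$ states this places the transition at $\log_2K$ views, exponentially fewer than worst-case identification of the model requires. For regular $k$ dimensional states it takes order $k$ views.

The constant $c$ in Theorem \ref{main} is small and has not been optimized. The linear program is polynomial only for bounded alphabets and logarithmically many views, and Section 4 takes the readouts as given. An efficient algorithm for large vocabularies remains open.

\end{document}
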